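# Relaxation and the maximum principle for multistep descriptor systems with free switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control of finitely many nonlinear descriptor modes when the number, order and lengths of the steps are all free. Each mode has a consistency manifold, independent of the control, onto which the state jumps when the mode is entered. We assume that the trajectories are bounded and that the compositions of the jump maps are relatively compact in $C^2$ on bounded sets. For regular linear pencils of any index, the last condition means that the consistency projectors have bounded products, which is necessary for all reachable sets to be bounded. No commutativity, periodicity or dwell time is required. We prove that one Volterra equation describes exactly the limits of multistep trajectories, and that the resulting relaxed problem has a solution whenever it is feasible. Optimal processes, ordinary or relaxed, satisfy a maximum principle with no restriction on the switching set. For modes sharing a smooth uniformly convex energy, we verify the compactness assumption and describe the $L^1$ closure of the trajectories by an explicit differential inclusion with jumps.

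**Keywords:** multistep descriptor systems; consistency projectors; relaxation; maximum principle; compact semigroups

**Mathematics Subject Classification:** 34A09, 34A38, 49J45, 49K15

## 1. Introduction

Circuits with ideal switches and mechanisms with clutches pass through several stages, each with its own algebraic constraints. They are modelled by descriptor modes

$$E_i\dot x=f_i(x,u),\qquad i=1,\dots,m,\tag{1.1}$$

where $E_i$ may be singular. When mode $i$ is entered, the state jumps to a consistent value $\pi_i(x)$ [12]. Wang, Liu and Wang [19] considered necessary optimality conditions for two steps in a given order, and reduced an unknown switching instant to a fixed one. Here the number and order of the steps are unknown as well. Minimizing sequences may then switch ever faster, and one must first find out what they converge to.

For ordinary differential equations the answer is classical: fast switching produces the convex hull of the vector fields [2, 17, 20]. For index-one systems whose modes share their differential variables, see [5]. Hybrid maximum principles [4, 15] allow jumps, but concern processes with finitely many steps.

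For general descriptor modes convexification fails, because even a very short step moves the state by a finite amount. The closest results are the averaging theorems of Iannelli, Pedicini, Trenn and Vasca [9] and of Mostacciuolo, Trenn and Vasca [13, 14]. They treat linear modes visited in a fixed cyclic order, under conditions on the projectors such as commutativity or weaker substitutes for it. Two related mechanisms are known in quantum control. A compact group of instantaneous operations makes the conjugates of the drift available [11], and a frequently repeated operation compresses the drift to a subspace [3].

Our purpose is to determine the limits under arbitrary switching, for nonlinear modes, and to derive optimality conditions for them. We assume control-independent consistency manifolds, bounded trajectories, and $C^2$ compactness of the closed semigroup generated by the jump maps. We show that at almost every instant the limit is governed by an idempotent $e$ of this semigroup. Its velocity is an average over *excursions*: jump by a map $b$, follow one mode, and jump back by a map $a$ with $a\circ b=e$. This contains both mechanisms above. The main difficulty is that products of jump maps may oscillate without converging. We overcome it by showing that, outside a countable set of instants, all their limit values can be transformed into one another within the semigroup.

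Section 2 states the problem and the assumptions. Section 3 proves the relaxation and existence theorems, and Section 4 the maximum principle. Section 5 makes the results explicit for modes with a common convex energy. Section 6 concludes.

## 2. Preliminaries

We write $ab$ for the composition of maps, $ay$ for $a(y)$, and $*$ for transposition. The letter $K$ denotes constants. Fix $T>0$, $x_0\in R^n$ and a nonempty compact control set $U$.

$(\mathcal H_1)$ For each $i$ there are a $C^2$ map $\pi_i:R^n\to R^n$ with $\pi_i\pi_i=\pi_i$ and a field $F_i(x,u)$ tangent to $\mathcal M_i=\pi_i(R^n)$. Both $F_i$ and $\partial_xF_i$ are continuous. The solutions of mode $i$ are the solutions of $\dot x=F_i(x,u)$ lying in $\mathcal M_i$.

An *ordinary process* consists of instants $0=t_0<\dots<t_N=T$, modes $i_1,\dots,i_N$ and a measurable control with values in $U$. Its trajectory is defined by $x(0-)=x_0$ and

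$$x(t_{j-1})=\pi_{i_j}x(t_{j-1}-),\qquad \dot x=F_{i_j}(x,u)\ \text{ on }[t_{j-1},t_j),$$

the last interval being closed. Given $C^1$ maps $\varphi:R^n\to R$ and $\gamma:R^n\to R^l$, $l\ge0$, we consider the problem

$$\min\varphi(x(T))\quad\text{subject to}\quad\gamma(x(T))=0.\tag{2.1}$$

A trajectory satisfying the constraint is called *admissible*. A running cost can be included as an extra coordinate which does not jump.

A *word* is a finite composition of the maps $\pi_i$, the identity included.

$(\mathcal H_2)$ The closure $\mathcal S$ of the set of words, for $C^2$ convergence on bounded sets, is compact.

$(\mathcal H_3)$ All ordinary trajectories lie in one closed ball $B$.

Thus $\mathcal S$ is a compact metrizable monoid, and composition is jointly continuous.

**Remark 2.1.** Let $(E_i,A_i)$ be regular pencils of any index. Choose $\lambda_i$ with $\lambda_iE_i-A_i$ invertible, and put $\hat E_i=(\lambda_iE_i-A_i)^{-1}E_i$ and $\hat A_i=(\lambda_iE_i-A_i)^{-1}A_i$. The consistency projector is $\pi_i=\hat E_i^D\hat E_i$, where $\hat E_i^D$ is the Drazin inverse. Let $g_i$ and $\partial_xg_i$ be continuous. Then the modes

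$$E_i\dot x=A_ix+E_i\pi_ig_i(x,u)$$

satisfy $(\mathcal H_1)$ with $F_i=\hat E_i^D\hat A_ix+\pi_ig_i$. We follow only the function part of the solution, and disregard Dirac terms at switching instants.

Here $(\mathcal H_2)$ means that the products of the projectors are bounded. It implies $(\mathcal H_3)$ when the $g_i$ have linear growth, by (3.2) below and Gronwall's inequality. It is also necessary in the following sense (compare [16]). If $g_i=0$ and the products are unbounded, some $x_0$ has an unbounded orbit. Running a word quickly and staying in its last mode then gives an unbounded reachable set at time $T$.

From now on we multiply the $F_i$ by a smooth compactly supported scalar function equal to $1$ near $\mathcal SB$. Ordinary trajectories do not change. By Theorem 3.1(i), the relaxed trajectories defined below lie in $B$ for $t>0$, so the results do not depend on this cutoff.

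We use two standard facts.

**(F1)** [8] A compact monoid $\mathcal T$ contains an idempotent $e$ such that $e\mathcal Te$ is a group with unit $e$. We call such an $e$ *primitive*. A nonempty closed subsemigroup of a compact group is a group. Hence $e$ remains primitive in every closed submonoid containing it.

**(F2)** [10, Theorems 28.8 and 12.13] Let $X$ be a standard Borel space, $Y$ a compact metric space, and $A\subset X\times Y$ a Borel set with compact sections. Then the projection of $A$ to $X$ is Borel. On it there are Borel selections $c_1,c_2,\dots$ whose values are dense in each section.

In particular, if closed submonoids $\mathcal T_t\subset\mathcal S$ have a Borel graph, their primitive idempotents admit a Borel selection. Indeed, they form compact sets, and an idempotent $e\in\mathcal T_t$ is primitive exactly when $\inf_k\operatorname{dist}(ec_j(t)ec_k(t)e,e)=0$ for every $j$.

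## 3. Relaxation and existence

**Definition 3.1.** An *excursion* is a tuple $\omega=(a,i,b,u)$ with $a,b\in\mathcal S$, $u\in U$, $a\pi_i=a$ and $\pi_ib=b$. Excursions form a compact space $\Omega$. For $c\in\mathcal S$ put

$$G(c,\omega,y)=D(ca)(by)\,F_i(by,u).$$

The maps $G$ and $\partial_yG$ are continuous, and $|G|\le M$ for some constant $M$.

**Definition 3.2.** A *relaxed control* is a pair $(P,\mu)$. Here $P(t,s)\in\mathcal S$ is a Borel function of $0\le s\le t\le T$ such that

$$P(t,s)P(s,r)=P(t,r),\qquad r\le s\le t.\tag{3.1}$$

Further, $\mu_t$ is a Borel family of probability measures on $\Omega$, carried for almost every $t$ by the excursions with $ab=P(t,t)$. The *relaxed trajectory* is the solution of

$$x(t)=P(t,0)x_0+\int_0^t\!\int_\Omega G\big(P(t,s),\omega,x(s)\big)\,d\mu_s\,ds,\qquad 0\le t\le T.\tag{3.2}$$

Picard iteration gives a unique bounded Borel solution, with a bound independent of $(P,\mu)$. By (3.1), $P(t,t)$ is idempotent. Its image is the consistency manifold of the relaxed system at time $t$.

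Ordinary trajectories are relaxed trajectories. If $s$ lies in step $j$ and $t$ in step $k$, take $P(t,s)=\pi_{i_k}\cdots\pi_{i_j}$, and let $\mu_s$ be the Dirac mass at $(\pi_{i_j},i_j,\pi_{i_j},u(s))$. The function $s\mapsto P(t,s)x(s)$ has no jumps, and integrating its derivative gives (3.2).

**Theorem 3.1.** Assume $(\mathcal H_1)$–$(\mathcal H_3)$.

(i) For every relaxed trajectory $x$ and every finite subset of $(0,T]$, there are ordinary trajectories converging to $x$ on that subset.

(ii) For every sequence of relaxed trajectories and every countable set $\Lambda\subset[0,T]$, a subsequence converges on $\Lambda$ to a relaxed trajectory.

In particular, the endpoints of relaxed trajectories form a compact set, equal to the closure of the ordinary reachable set.

We begin with a chain rule.

**Lemma 3.1.** A relaxed trajectory satisfies, for $c\in\mathcal S$ and $r\le t$,

$$c\,x(t)=cP(t,r)x(r)+\int_r^t\!\int_\Omega G\big(cP(t,s),\omega,x(s)\big)\,d\mu_s\,ds.\tag{3.3}$$

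In particular, $|x(t)-P(t,r)x(r)|\le M(t-r)$.

*Proof.* Consider the bounded Borel function

$$\delta(t)=\sup_{c\in\mathcal S}\Big|c\,x(t)-cP(t,0)x_0-\int_0^t\!\int G(cP(t,s),\omega,x(s))\,d\mu_s\,ds\Big|.$$

Fix $t$, and let $y(r)$ be the right side of (3.2) with the integral stopped at $r$. Then $y(t)=x(t)$ and $|y(r)-P(t,r)x(r)|\le\delta(r)$. If $ab=P(s,s)$, then

$$G(cP(t,s),\omega,x(s))=Dc\big(P(t,s)x(s)\big)\,G(P(t,s),\omega,x(s)).$$

Compare this with $c\,y(t)=c\,y(0)+\int_0^tDc(y(s))\dot y(s)\,ds$. The maps $Dc$ are uniformly Lipschitz on bounded sets, so $\delta(t)\le K\int_0^t\delta(s)\,ds$. Hence $\delta=0$. Subtracting the resulting identities for $(c,t)$ and $(cP(t,r),r)$ gives (3.3). ∎

The next lemma contains Theorem 3.1(i). Its second part is needed in Section 4.

**Lemma 3.2.** Let $(P,\mu)$ be a relaxed control.

(a) Its trajectory has the property in Theorem 3.1(i).

(b) Let $\kappa^0,\dots,\kappa^l\ge0$ be bounded Borel functions on $[0,T]\times\Omega$ with $\iint\kappa^j\,d\mu_s\,ds=T$. For $v$ in the unit simplex, let $x^v$ solve (3.2) with $\mu$ replaced by $\sum_jv_j\kappa^j\mu$. Then $v\mapsto x^v(T)$ is a uniform limit of continuous maps whose values are endpoints of ordinary trajectories.

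*Proof.* Let $x$ solve (3.2) with $\kappa\mu$ in place of $\mu$, where $\kappa\ge0$ is bounded. Take a partition $0=\theta_0<\dots<\theta_N=T$ with lengths $h_j\le h$. Draw independent pairs $(s_j,\omega_j)$, $\omega_j=(a_j,i_j,b_j,u_j)$, with laws $h_j^{-1}d\mu_s\,ds$ on $(\theta_{j-1},\theta_j)\times\Omega$.

Put $\kappa_j=\kappa(s_j,\omega_j)$, and let $\phi_j$ be the flow of $F_{i_j}(\cdot,u_j)$ over the time $h_j\kappa_j$. Define

$$y_0=x_0,\qquad z_j=P(s_j,\theta_{j-1})y_{j-1},\qquad y_j=P(\theta_j,s_j)a_j\phi_jb_jz_j.\tag{3.4}$$

Almost surely $a_jb_jz_j=z_j$. Hence, uniformly in $c\in\mathcal S$,

$$ca_j\phi_jb_jz_j=cz_j+h_j\kappa_jG(c,\omega_j,z_j)+O(h_j^2).$$

Taking $c=P(t,s_j)$ and summing, we get for $t\ge\theta_k$

$$P(t,\theta_k)y_k=P(t,0)x_0+\sum_{j\le k}h_j\kappa_jG(P(t,s_j),\omega_j,z_j)+O(h).\tag{3.5}$$

In particular, all these points are uniformly bounded.

If $z_j$ is replaced by $x(s_j)$, the summands become independent. Their sum then has variance $O(h)$, and its mean is the integral in the equation for $x(t)$, taken over $[0,\theta_k]$. Thus, for $0\le t-\theta_k\le h$,

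$$\mathbb E|P(t,\theta_k)y_k-x(t)|\le K\sqrt h+K\sum_{j\le k}h_j\,\mathbb E|z_j-x(s_j)|.$$

Averaged over $t\in(\theta_k,\theta_{k+1})$, the left side becomes $\mathbb E|z_{k+1}-x(s_{k+1})|$. The discrete Gronwall inequality bounds these quantities by $K\sqrt h$. Taking $t=\theta_k$ now gives

$$\mathbb E|y_k-x(\theta_k)|\le K\sqrt h,\qquad k\ge1.\tag{3.6}$$

For (a), take $\kappa=1$, include the prescribed instants in the partition, and choose a sample with small errors at these instants. Approximate the elements of $\mathcal S$ in (3.4) by words, using $b_j=\pi_{i_j}b_j$. Run each letter as a very short step, and shorten the flows $\phi_j$ to compensate. Place $\theta_k$ in the step in which the approximation of $y_k$ is reached. Only finitely many continuous maps are composed, so the extra error is arbitrarily small.

For (b), use the same sample for all $v$. By (3.2), (3.5) and Gronwall's inequality, a uniform change of at most $\varepsilon$ in the weights changes $x(T)$ and $y_N$ by $O(\varepsilon+h)$. Applying (3.6) on finite nets of the simplex, we obtain $\sup_v|y_N^v-x^v(T)|\to0$ in probability. The total durations $\sum_jh_j\kappa_j$ also tend to $T$ in probability, uniformly in $v$. We may therefore rescale them to equal $T$, with an error tending to zero. Finally, pass to words, add a small positive length to every step and rescale again. These operations are continuous in $v$, and their error is uniformly small. ∎

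*Proof of Theorem 3.1(ii).* Let $x_k$ correspond to $(P_k,\mu^k)$. Enlarge $\Lambda$ so that it is dense and contains $0$ and $T$. Along a subsequence,

$$P_k(q,r)\to Q(q,r),\qquad x_k(q)\to\xi(q)\qquad(r\le q\text{ in }\Lambda).$$

Below, $q,q',r,r'$ always belong to $\Lambda$.

**Step 1: cuts.** A *cut* at $\tau\notin\Lambda$ is a pair $z=(C,y)$ in the compact metrizable space $\mathcal S^\Lambda\times B$ such that, for $r'\le r<\tau<q\le q'$,

$$\begin{gathered}C_qC_r=Q(q,r),\qquad C_{q'}=Q(q',q)C_q,\qquad C_{r'}=C_rQ(r,r'),\\ |y-C_r\xi(r)|\le M(\tau-r).\end{gathered}\tag{3.7}$$

Let $z_k(\tau)$ have the components $C_q=P_k(q,\tau)$, $C_r=P_k(\tau,r)$ and $y=x_k(\tau)$. If $\tau_k\to\tau$, every limit point of $z_k(\tau_k)$ is a cut at $\tau$, by Lemma 3.1. So the cuts at $\tau$ form a nonempty compact set, and these sets have a Borel graph.

The *stabilizer* of a cut is the compact monoid

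$$\mathcal S_z=\{c\in\mathcal S:\ C_qc=C_q\text{ and }cC_r=C_r\text{ for all }r<\tau<q\}.$$

Its elements fix $y$, since $y=\lim_{r\uparrow\tau}C_r\xi(r)$.

**Step 2: cuts at the same instant are equivalent.** We claim that, for all but countably many $\tau$, any two cuts $(C,y)$ and $(C',y')$ at $\tau$ admit $\alpha\in\mathcal S$ with

$$C'_q=C_q\alpha,\qquad C_r=\alpha C'_r\qquad(r<\tau<q).\tag{3.8}$$

Suppose this fails on an uncountable set $A$. Choose a failing pair $C^\tau,C'^\tau$ for each $\tau\in A$. There are $\tau\in A$ and $\tau_j\in A$, decreasing strictly to $\tau$, with $C^{\tau_j}\to C^\tau$. Otherwise every $\tau\in A$ would be the largest element of a set $\{t\in A:t<q,\ C^t\in O\}$, with $q\in\Lambda$ and $O$ in a countable base. This would make $A$ countable.

Choose $q_j\in\Lambda\cap(\tau,\tau_j)$ and put $\alpha_j=C^{\tau_j}_{q_j}C'^{\tau}_{q_j}$. For $r<\tau<q$ and large $j$, (3.7) gives

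$$C_q^{\tau_j}\alpha_j=Q(q,q_j)C'^\tau_{q_j}=C'^\tau_q,\qquad \alpha_jC'^\tau_r=C^{\tau_j}_{q_j}Q(q_j,r)=C_r^{\tau_j}.$$

Any limit point of $\alpha_j$ satisfies (3.8), a contradiction.

Exchanging the two cuts also gives $\beta\in\mathcal S$ with $C_q=C'_q\beta$ and $C'_r=\beta C_r$. In particular, $y'=\beta y$.

**Step 3: construction of $P$.** Make any Borel choice of a cut $z(\tau)=(C(\tau),y(\tau))$ and of a primitive idempotent $e(\tau)$ of its stabilizer. This is possible by (F1) and (F2). Put $P=Q$ on pairs from $\Lambda$, and for $\tau\notin\Lambda$ put

$$P(q,\tau)=C_q(\tau),\qquad P(\tau,r)=C_r(\tau),\qquad P(\tau,\tau)=e(\tau).$$

If $s<t$ both lie outside $\Lambda$, put $P(t,s)=P(t,q)P(q,s)$ with $q\in(s,t)$. By (3.7) this does not depend on $q$. The function $P$ is Borel, and (3.1) follows from (3.7) and $e(\tau)\in\mathcal S_{z(\tau)}$. Let $x=\xi$ on $\Lambda$ and $x=y$ elsewhere.

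**Step 4: construction of $\mu$.** Let $\nu_k$ be the image of $d\mu^k_\tau\,d\tau$ under $(\tau,\omega)\mapsto(\tau,z_k(\tau),\omega)$. A subsequence converges weakly to a measure $\nu$ whose time marginal is Lebesgue measure. Write its points as $(\tau,z',\omega')$, with $z'=(C',y')$ and $\omega'=(a',i,b',u)$.

Each point of the support of $\nu$ is a limit of points $(\tau_k,z_k(\tau_k),\omega_k)$ with $a_kb_k=P_k(\tau_k,\tau_k)$. Hence, $\nu$-almost everywhere, $z'$ is a cut at $\tau$ and $a'b'\in\mathcal S_{z'}$. Since $\nu\{\tau=q\}=0$, we can pass to the limit in (3.3):

$$c\,\xi(q)=cQ(q,0)x_0+\int_{\{\tau<q\}}G(cC'_q,\omega',y')\,d\nu,\qquad c\in\mathcal S.\tag{3.9}$$

For almost every point, Step 2 provides $\alpha,\beta$ relating $z(\tau)$ to $z'$. Their defining identities show that $w=\alpha a'b'\beta$ belongs to $\mathcal S_{z(\tau)}$. Write $e=e(\tau)$, let $g$ be the inverse of $ewe$ in the group $e\mathcal S_{z(\tau)}e$, and put

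$$a=e\alpha a',\qquad b=b'\beta g.$$

Then $\omega=(a,i,b,u)$ is an excursion, and

$$ab=e(\tau),\qquad b\,x(\tau)=b'y',\qquad P(q,\tau)a=C'_qa'\quad(q>\tau).\tag{3.10}$$

By (F2), an excursion with these properties and the same $i,u$ can be chosen as a Borel function of $(\tau,z',\omega')$. Disintegrate the image of $\nu$ in the variables $(\tau,\omega)$ as $d\mu_\tau\,d\tau$. Then $(P,\mu)$ is a relaxed control.

By (3.10), the integrand in (3.9) equals $G(cP(q,\tau),\omega,x(\tau))$. Taking $c$ to be the identity gives (3.2) on $\Lambda$. For $t\notin\Lambda$, take $c=P(t,q)$ and let $q\uparrow t$. This gives (3.2) at $t$. ∎

**Corollary 3.1.** Assume $(\mathcal H_1)$–$(\mathcal H_3)$. If an admissible relaxed trajectory exists, then an optimal one exists. Its cost equals

$$\lim_{\varepsilon\downarrow0}\ \inf\{\varphi(x(T)):\ x\text{ ordinary},\ |\gamma(x(T))|\le\varepsilon\}.$$

Without terminal constraints, this is the infimum of problem (2.1).

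*Proof.* The relaxed endpoints form a compact set in which the ordinary endpoints are dense. ∎

**Example 3.1.** Let $x=(y,z)\in R^2\times R^2$ and $A=\operatorname{diag}(1,-1)$. Let $R_\vartheta$ denote rotation by $\vartheta$, and fix $\vartheta_0$ with $\vartheta_0/\pi$ irrational. Consider the two modes

$$\dot y=Ay,\quad 0=z\qquad\text{and}\qquad \dot y+(I-R_{\vartheta_0})\dot z=0,\quad 0=y-R_{\vartheta_0}z.$$

Their projectors are $\pi_1x=(y,0)$ and $\pi_2x=(R_{\vartheta_0}w,w)$, where $w=y+(I-R_{\vartheta_0})z$. Thus $\pi_1\pi_2\pi_1x=(R_{\vartheta_0}y,0)$. All products are bounded, but the powers of $\pi_1\pi_2$ do not converge.

The monoid $\mathcal S$ contains every map $x\mapsto(R_\vartheta y,0)$. Excursions with $ab=\pi_1$ therefore produce all the fields $R_{-\vartheta}AR_\vartheta y$. So these two uncontrolled modes approximate $\dot y=L(t)y$ for every measurable symmetric $L(t)$ with trace zero and norm at most one. This includes the reversed flow $L=-A$.

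## 4. Necessary optimality conditions

Let $(P,\mu)$ be a relaxed control with trajectory $x$. For $p\in R^n$ and a bounded Borel function $\chi:[0,T]\to R^n$, put

$$\begin{gathered}\Psi_t(y)=p^*P(T,t)y+\int_t^T\chi(s)^*P(s,t)y\,ds,\qquad\psi(t)=\nabla\Psi_t(x(t)),\\ H(t,y,\omega)=D(\Psi_t\circ a)(by)\,F_i(by,u).\end{gathered}$$

The *adjoint equation* is

$$\chi(t)=\int_\Omega\nabla_yH(t,x(t),\omega)\,d\mu_t.\tag{4.1}$$

With $\Gamma(s,t)=\int\partial_yG(P(s,t),\omega,x(t))\,d\mu_t$, it reads

$$\chi(t)=\Gamma(T,t)^*p+\int_t^T\Gamma(s,t)^*\chi(s)\,ds.$$

It therefore has a unique solution for each $p$.

We say that an excursion *returns to* $y$ if $ab\,y=y$. For an excursion returning to $x(t)$,

$$H(t,x(t),\omega)=\psi(t)^*Da(bx(t))\,F_i(bx(t),u).$$

**Theorem 4.1.** Assume $(\mathcal H_1)$–$(\mathcal H_3)$. Let $x$ be optimal for (2.1), either among ordinary or among relaxed trajectories.

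(a) For every relaxed control $(P,\mu)$ generating $x$, there are $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$, and a constant $h$, with the following property. Let $\chi$ solve (4.1) for

$$p=-\lambda_0\nabla\varphi(x(T))-D\gamma(x(T))^*\lambda.$$

Then, for almost every $t$,

$$\max_{\omega:\ ab=P(t,t)}H(t,x(t),\omega)=h,\tag{4.2}$$

and $\mu_t$ is carried by the maximizers.

(b) The control generating $x$ can be chosen so that (4.2) also holds with the maximum taken over all excursions returning to $x(t)$.

*Proof.* (a) In either case, no admissible ordinary trajectory costs less than $x$.

Let $\mathcal V$ consist of the Borel families $\sigma_t$ of nonnegative measures with uniformly bounded mass, carried by $\{ab=P(t,t)\}$ for almost every $t$, and satisfying $\int_0^T\sigma_t(\Omega)\,dt=T$. This set is convex and contains $\mu$. Replace $\mu$ by $(1-\varepsilon)\mu+\varepsilon\sigma$ in (3.2). By Gronwall's inequality the solution is $x+\varepsilon\eta^\sigma+o(\varepsilon)$, where

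$$\eta^\sigma(t)=\int_0^t\Gamma(t,s)\eta^\sigma(s)\,ds+\int_0^t\!\int G(P(t,s),\omega,x(s))\,d(\sigma_s-\mu_s)\,ds.\tag{4.3}$$

The remainder is uniform on the convex hull of finitely many $\sigma$. With derivatives taken at $x(T)$, consider the convex set

$$\mathcal K=\{(D\varphi\,\eta^\sigma(T)+r,\ D\gamma\,\eta^\sigma(T)):\ \sigma\in\mathcal V,\ r\ge0\}.$$

Suppose that $0$ is interior to $\mathcal K$. Choose $\sigma^0,\dots,\sigma^l$ such that $D\varphi\,\eta^{\sigma^j}(T)<0$ and the points $w_j=D\gamma\,\eta^{\sigma^j}(T)$ span a simplex with $0$ in its interior. For $v$ in the unit simplex, let $x^{\varepsilon,v}$ correspond to $(1-\varepsilon)\mu+\varepsilon\sum_jv_j\sigma^j$. For a fixed small $\varepsilon$, we have $\max_v\varphi(x^{\varepsilon,v}(T))<\varphi(x(T))$, and $\varepsilon^{-1}\gamma(x^{\varepsilon,v}(T))$ is uniformly close to $\sum_jv_jw_j$.

These measures have bounded densities with respect to the normalization of $\mu_t+\sum_j\sigma^j_t$. By Lemma 3.2(b), both properties persist for a continuous family of ordinary endpoints. Brouwer's theorem gives a member of this family at which $\gamma=0$. It costs less than $x$, a contradiction.

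Hence $\mathcal K$ has a supporting hyperplane at $0$. This gives $(\lambda_0,\lambda)\neq0$ with $\lambda_0\ge0$ and $p^*\eta^\sigma(T)\le0$ for all $\sigma\in\mathcal V$. Substitute (4.3) into $p^*\eta^\sigma(T)+\int_0^T\chi^*\eta^\sigma dt$, and apply Fubini's theorem and (4.1). The result is

$$p^*\eta^\sigma(T)=\int_0^T\!\int H(t,x(t),\omega)\,d(\sigma_t-\mu_t)\,dt\le0.$$

Let $h$ be the essential supremum of the left side of (4.2). By (F2), for each $\delta>0$ some $\sigma\in\mathcal V$ is carried by $\{H>h-\delta\}$. Therefore $\iint H\,d\mu_t\,dt\ge Th$. Since $H\le h$ almost everywhere for $d\mu_t\,dt$, equality holds almost everywhere. This proves (a).

(b) Choose, in a Borel way, a primitive idempotent $e(t)$ of the monoid $\mathcal T_t=\{c\in\mathcal S:c\,x(t)=x(t)\}$. We first show that $x$ is generated by a control $(\tilde P,\tilde\mu)$ with $\tilde P(t,t)=e(t)$ almost everywhere.

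Choose a countable set $\Lambda\ni0,T$ over which the graph of $t\mapsto(x(t),e(t))$ is dense in the whole graph. Exhaust $\Lambda$ by increasing finite sets $\Lambda_k$. Starting from any control $(P,\mu)$ generating $x$, put

$$P_k(t,s)=P(t,q_j)e(q_j)P(q_j,q_{j-1})\cdots e(q_1)P(q_1,s),$$

where $q_1<\dots<q_j$ are the points of $\Lambda_k\cap(s,t]$. Then $(P_k,\mu)$ is a relaxed control. Since $e(q)x(q)=x(q)$, repeated use of (3.3) shows that its trajectory is $x$. Apply the proof of Theorem 3.1(ii) to this sequence.

For $d\in\Lambda_k$ and $r<d<q$, split $P_k(q,r)=C_qC_r$ in the middle of the factor $e(d)=e(d)e(d)$. Then $C_qe(d)=C_q$ and $e(d)C_r=C_r$. The relations (3.7) hold with $P_k$, $d$, $x(d)$ in place of $Q$, $\tau$, $y$; the inequality again comes from (3.3).

Given $\tau\notin\Lambda$, let $k\to\infty$ and $(d,x(d),e(d))\to(\tau,x(\tau),e(\tau))$, with $d\in\Lambda_k$. A limit point is a cut $z$ at $\tau$ with $y=x(\tau)$ and $e(\tau)\in\mathcal S_z$. Since $\mathcal S_z\subset\mathcal T_\tau$, (F1) shows that $e(\tau)$ is primitive in $\mathcal S_z$. By (F2) we may use such cuts in Step 3. Step 4 then yields $(\tilde P,\tilde\mu)$.

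Apply (a) to this control. Let $(a,i,b,u)$ return to $x(t)$, write $e=e(t)$, and let $g$ be the inverse of $eabe$ in $e\mathcal T_te$. The excursion $(ea,i,bg,u)$ satisfies $(ea)(bg)=e$, so it competes in (4.2). It has the same value of $H$ as $(a,i,b,u)$, because $\Psi_t\circ e=\Psi_t$ and $gx(t)=x(t)$. Conversely, every competitor in (4.2) returns to $x(t)$. ∎

**Remark 4.1.** For linear jump maps the adjoint equation becomes

$$\psi(t)=P(T,t)^*p+\int_t^TP(s,t)^*\int_\Omega\big(a\,\partial_xF_i(bx(s),u)\,b\big)^*\psi(s)\,d\mu_s\,ds.$$

For an ordinary process, this combines the adjoint equations on the steps with the adjoint jump conditions. The constancy of $h$ is the condition for the unknown switching instants. Part (b) also compares the process with modes which are inconsistent at $x(t)$, provided that jumps can lead to them and back.

## 5. Modes with a common energy

Let $\mathcal E\in C^\infty(R^n)$ have its Hessian between two positive multiples of the identity. Let $N_1,\dots,N_m$ be subspaces. Let $g_i$ and $\partial_xg_i$ be continuous, with $g_i$ of linear growth in $x$. Consider the modes

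$$\dot x-g_i(x,u)\in N_i,\qquad\nabla\mathcal E(x)\perp N_i.\tag{5.1}$$

They have the form (1.1), with $E_i$ the orthogonal projector onto $N_i^\perp$. For a set $J$ of modes put

$$N_J=\sum_{i\in J}N_i,\qquad\mathcal M_J=\{x:\nabla\mathcal E(x)\perp N_J\},\qquad\pi_Jx=\operatorname*{argmin}_{x+N_J}\mathcal E.$$

The maps $\pi_J$ are smooth by the implicit function theorem. The jump $\pi_i=\pi_{\{i\}}$ conserves $E_ix$, as for switched Hamiltonian systems [6]. For example, $x$ may be the charges of nonlinear capacitors, some of which are connected in parallel in each mode.

Condition $(\mathcal H_1)$ holds with $F_i=D\pi_i\,g_i$. Condition $(\mathcal H_3)$ follows from Gronwall's inequality, since jumps do not increase $\mathcal E$ and $\frac d{dt}\mathcal E=\nabla\mathcal E^*g_i$ on each step. Let $I(x)=\{i:x\in\mathcal M_i\}$.

**Theorem 5.1.** For the modes (5.1), the following hold.

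(i) Condition $(\mathcal H_2)$ is satisfied, and the idempotents of $\mathcal S$ are exactly the maps $\pi_J$.

(ii) The ordinary trajectories have uniformly bounded variation.

(iii) A pair $(x,x_T)\in L^1\times R^n$ is a limit of ordinary trajectories and their endpoints if and only if $x$ has a representative of bounded variation without Cantor part such that

$$\begin{gathered}\dot x\in D\pi_{I(x)}(x)\,\operatorname{co}\{g_i(x,u):i\in I(x),\ u\in U\}\quad\text{a.e.},\\ x(t+)\in\mathcal S\,x(t-)\quad\text{for }0\le t\le T.\end{gathered}\tag{5.2}$$

Here $x(0-)=x_0$ and $x(T+)=x_T$.

Thus fast switching averages the driving terms and imposes the constraints of all participating modes at once.

The proof needs a length estimate. For linear projections such estimates are known; see [7, 18], from which we take the induction on the number of distinct letters. We need a nonlinear version which includes derivatives.

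The maps $\pi_i$ act on $k$-jets $z$ of curves in $R^n$. Let $\rho_i(z)$ be the norm of the $k$-jet, along the curve, of the orthogonal projection of $\nabla\mathcal E$ onto $N_i$. This function is locally Lipschitz, and $\rho_i(\pi_iz)=0$. Put $\rho_J=\sum_{i\in J}\rho_i$.

**Lemma 5.1.** Fix $k$ and a bounded set of initial $k$-jets. Every finite orbit $z_{j+1}=\pi_{i_j}z_j$ starting there, with all $i_j\in J$, satisfies

$$\text{(A)}\ \ \sum_j|\Delta z_j|^2\le K\rho_J(z_0)^2,\qquad\text{(B)}\ \ \sum_j|\Delta z_j|\le K\Big(\sum_j|\Delta z_j|^2\Big)^{1/2},$$

where $\Delta z_j=z_{j+1}-z_j$. These orbits are uniformly bounded.

*Proof.* We first show that boundedness and (A) imply (B). Boundedness allows us to use (A) on every segment of an orbit with one constant. We argue by induction on the number of distinct letters.

Let $J$ be the set of letters used. Cut the orbit into successive shortest blocks containing all of $J$, and a remainder. Let $\ell_b$ be the length of piece $b$, and $d_b$ the sum of its squared increments. The remainder, and each block without its last letter, use fewer letters. So $\ell_b\le K\sqrt{d_b}$.

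In a complete block each $\rho_i$, $i\in J$, vanishes somewhere. Hence $\rho_J\le K\ell_b$ at its start, and (A) gives $r_b:=\sum_{b'\ge b}d_{b'}\le Kd_b$. Thus $r_{b+1}\le(1-1/K)r_b$, and $\sum_b\ell_b\le K\sqrt{r_1}$. This is (B).

We now prove boundedness and (A) by induction on $k$. For $k=0$, the energy does not increase, and uniform convexity gives

$$\sum_j|\Delta z_j|^2\le K\sum_j\big(\mathcal E(z_j)-\mathcal E(z_{j+1})\big)\le K\big(\mathcal E(z_0)-\mathcal E(\pi_Jz_0)\big)\le K\rho_J(z_0)^2.$$

For $k\ge1$ write $z=(\hat z,\xi)$, where $\xi$ is the $k$th derivative, and let $x$ be the base point. By induction, $\sum_j|\Delta\hat z_j|\le K\rho_J(z_0)$. The $k$th derivative of $\nabla\mathcal E$ along the curve is $\nabla^2\mathcal E(x)\xi+c(\hat z)$, with $c$ smooth. Put

$$|\xi|_j^2=\xi^*\nabla^2\mathcal E(x_j)\xi,\qquad q_j(\xi)=\tfrac12|\xi|_j^2+c(\hat z_j)^*\xi.$$

Then $\xi_{j+1}$ minimizes $q_{j+1}$ on $\xi_j+N_{i_j}$. Let $\bar\xi_j$ minimize $q_j$ on $\xi_0+N_J$, and put $\delta_j=|\xi_j-\bar\xi_j|_j$. We have $\delta_0\le K\rho_J(z_0)$, and $\bar\xi_j$ is a smooth function of $(\hat z_j,\xi_0)$. Pythagoras' identity gives

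$$\delta_{j+1}^2+|\Delta\xi_j|_{j+1}^2=|\xi_j-\bar\xi_{j+1}|_{j+1}^2\le\big(\delta_j+K(1+\delta_j)|\Delta\hat z_j|\big)^2.$$

The discrete Gronwall inequality yields $\delta_j\le K\rho_J(z_0)$, and hence boundedness. Summing the displayed inequality gives (A). ∎

*Proof of Theorem 5.1.* (i) Lemma 5.1 bounds the words in $C^3$ on bounded sets. The Arzelà–Ascoli theorem gives $(\mathcal H_2)$.

Every $c\in\mathcal S$ is a limit of words with one and the same set $J$ of letters; we call $J$ a *type* of $c$. Along such a word each $\rho_i$, $i\in J$, vanishes somewhere. So (B) with $k=0$ gives, on bounded sets,

$$\rho_J(y)+|cy-y|\le K\big(\mathcal E(y)-\mathcal E(cy)\big)^{1/2},\qquad cy-y\in N_J.\tag{5.3}$$

If $c$ is idempotent, apply the inequality at the point $cy$. It gives $cy\in\mathcal M_J\cap(y+N_J)$, so $c=\pi_J$. Conversely, the closure of the words with letter set $J$ is a compact semigroup. It contains an idempotent, which must be $\pi_J$.

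(ii) By Lemma 5.1 with $k=1$, the functions $t\mapsto P(t,0)x_0$ and $t\mapsto DP(t,s)(y)\xi$ have uniformly bounded variation for bounded $y,\xi$. Now use (3.2).

(iii) *Necessity.* By Helly's theorem we may assume that the ordinary trajectories $x_k$ converge everywhere to a function $x$ of bounded variation. Lemma 3.1 gives $\operatorname{dist}(x(t),\mathcal Sx(r))\le M(t-r)$. Together with $x(0)\in\mathcal Sx_0$, this implies the jump condition.

Fix $J$, and let $A_J$ be the set of continuity points $t\in(0,T)$ with $I(x(t))=J$. Take $t\in A_J$, then $\delta$ small, then $k$ large. Both $y=x_k(t-\delta)$ and $P_k(t+\delta,t-\delta)y$ are close to $x(t)$. Since $\rho_i(x(t))>0$ for $i\notin J$, (5.3) shows that only modes from $J$ are used on $[t-\delta,t+\delta]$.

As $\pi_J\pi_i=\pi_J$ for $i\in J$, the function $\pi_Jx_k$ is Lipschitz on this interval, with derivative $D\pi_J(x_k)g_i(x_k,u)$. Hence $\pi_Jx$ is Lipschitz near $t$. By convexity, its derivative lies almost everywhere in $D\pi_J(x)\operatorname{co}\{g_i(x,u):i\in J,\ u\in U\}$.

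The derivative measure of a function of bounded variation vanishes on the set of continuity points at which the function is zero [1, Proposition 3.92]. Apply this to $x-\pi_Jx$, which vanishes on $A_J$. The sets $A_J$ cover all but countably many instants. So $x$ has no Cantor part and satisfies (5.2).

*Sufficiency.* Take $x$ right-continuous on $[0,T)$, and take the cutoff of Section 2 equal to $1$ also near its range. Given $\varepsilon>0$, choose a finite set $Z\ni0,T$ outside which the jumps of $x$ have total size less than $\varepsilon$.

By Vitali's theorem there are finitely many disjoint intervals $[t,t+h]$ avoiding $Z$, with $h<\varepsilon$, such that the inclusion in (5.2) holds at $t$ and

$$|x(s)-x(t)-(s-t)\dot x(t)|\le\varepsilon(s-t),\qquad t\le s\le t+h.$$

They can be chosen so that the uncovered set $L$ satisfies $|L|+\int_L|\dot x|<\varepsilon$. We build a process from three kinds of pieces.

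- On a chosen interval, put $J=I(x(t))$ and write $\dot x(t)=D\pi_J(x(t))\sum_j\alpha_jg_{i_j}(x(t),u_j)$ as in (5.2). Run the modes $i_j$ with controls $u_j$ for the times $\alpha_jh$, and then apply $\pi_J$. Started at $x(t)$, this piece stays within $Kh$ of $x(t)$ and ends at $x(t)+h\dot x(t)+O(h^2)$.
- On a component $(t',t'')$ of $L\setminus Z$, run one mode $i$ with $x(t'+)\in\mathcal M_i$. Such a mode exists because $\bigcup_i\mathcal M_i$ is closed and contains almost all values of $x$.
- At $t\in Z$, apply an element of $\mathcal S$ taking $x(t-)$ to $x(t+)$.

Since $x$ has no Cantor part, the local errors sum to $O(\varepsilon)$. By (3.2) and Gronwall's inequality, all concatenations of these pieces are uniformly Lipschitz in the initial state on bounded sets. The global error is therefore $O(\varepsilon)$. Replacing the elements of $\mathcal S$ by words with very short steps gives an ordinary trajectory close to $(x,x_T)$ in $L^1\times R^n$. ∎

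**Corollary 5.1.** For the modes (5.1), the control and multipliers constructed in Theorem 4.1(b) satisfy, almost everywhere,

$$P(t,t)=\pi_{I(x(t))},\qquad\psi(t)\perp N_{I(x(t))},\qquad\max_{i\in I(x(t)),\,u\in U}\psi(t)^*g_i(x(t),u)=h.$$

Only maximizing modes and control values are used.

*Proof.* Put $y=x(t)$ and $I=I(y)$. By (5.3), each type of an element of $\mathcal S$ fixing $y$ is contained in $I$. So the primitive idempotent $e=P(t,t)$ equals $\pi_J$ for some $J\subset I$. The element $e\pi_Ie=\pi_I$ is an idempotent of the group $e\mathcal T_te$, whence $e=\pi_I$. Now $\Psi_t\circ\pi_I=\Psi_t$ gives $\psi(t)\perp N_I$.

If $(a,i,b,u)$ returns to $y$, then $\mathcal E(by)=\mathcal E(y)$. By (5.3), $by=ay=y$, $i\in I$ and $Da(y)F_i(y,u)-g_i(y,u)\in N_I$. Hence $H=\psi(t)^*g_i(y,u)$. Every $i\in I$ occurs, with $a=b=\pi_i$. ∎

## 6. Conclusions

Under $(\mathcal H_1)$–$(\mathcal H_3)$, equation (3.2) describes the limits of freely switched descriptor systems. It yields existence of optimal relaxed controls and a maximum principle which needs no bound on the number of steps. The assumptions cover regular linear pencils of any index with product-bounded projectors, and the nonlinear modes (5.1), for which the relaxed system is the inclusion (5.2).

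The theory does not cover consistency manifolds which depend directly on the control, or costs attached to the Dirac impulses of higher-index modes. Second-order conditions for the relaxed problem also remain to be found.
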